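# Locally Private Robust Estimation by Reweighting Convex Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time transformation of sum-of-squares (SoS) estimators into locally differentially private protocols in which each user sends one bit. It applies to constant-level relaxations with arbitrary per-sample variables and constraints, the format used in robust statistics. The estimator must tolerate inverse-polynomial errors in its constraints, and the data distribution must have polynomially bounded density with respect to a public one. The second condition is automatic for learning with adversarial label noise when unlabeled data are public.

The protocol uses only statistical queries. On such distributions, SoS estimation and the statistical query model are therefore polynomially equivalent, and statistical query lower bounds apply to all these relaxations, for search as well as testing problems. Neither the density bound nor the restriction to convex relaxations can be dropped.

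Our algorithm solves the relaxation on public samples with unknown importance weights, minimizing a strongly convex potential. A large potential yields a query that makes progress. When the potential is small, we show that the weights can be removed, leaving an approximate pseudo-distribution on a sample that the algorithm never sees.

## 1 Introduction

We study whether robust estimation by convex relaxation requires anyone to hold the data.

Many robust estimators follow one recipe [HL18, KSS18]. They introduce variables for the unknown parameter, and for each sample they introduce variables saying whether it is an outlier and what should replace it. They then solve an SoS relaxation of the resulting system. Kothari, Manurangsi and Velingker [KMV22] made estimators of this kind differentially private, and proposed that robustness obtained in this way should imply privacy generically. Later work established such implications when a trusted curator sees all samples [AL22, HKMN23, AUZ23].

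In the *local* model there is no curator, and each user randomizes her own data. Up to polynomial factors, local protocols are equivalent to *statistical query* (SQ) algorithms, which only learn approximate expectations of functions of one sample [Kea98, KLN+11]. An SoS relaxation seems far from this model. Its moment matrix is indexed by tuples of samples, and positive semidefiniteness couples all of them. This gap also matters outside privacy: robust statistics draws many of its algorithms from SoS and many of its lower bounds from the SQ model.

**This work.** We simulate SoS estimators by statistical queries in polynomial time. The simulation uses the constraint system alone and does not inspect the estimator's analysis.

**Does robustness imply local privacy?** For arbitrary efficient robust estimators it does not, even under our density assumption (Section 5). The convex relaxations singled out in [KMV22] thus have a privacy property that general robust algorithms lack.

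### 1.1 Our Results

Write $\|f\|_1$ for the sum of the absolute values of the coefficients of a polynomial $f$.

**Definition 1.1 (Sample program).** A *program* $\mathcal A$ consists of a dimension $p$, a list $\mathcal C$ of constraints, and a set $J\subseteq[p]$. On a sample $Y=(y_1,\dots,y_n)$, the system $\mathcal A(Y)$ has *global* variables $g\in\mathbb R^p$, *local* variables $z_1,\dots,z_n\in\mathbb R^p$, and two kinds of constraints.

1. **Local constraints.** For each $c\in\mathcal C$, of arity $r\ge0$, and all distinct $a_1,\dots,a_r\in[n]$,
$$c(g,z_{a_1},\dots,z_{a_r};\,y_{a_1},\dots,y_{a_r})\ge0 .$$
Here $c$ is a polynomial in the variables with $\|c\|_1\le1$. Its coefficients are arbitrary polynomial-time functions of the data points. The list always includes $1\ge0$ and the *box constraints* $(1-x^2)/2\ge0$ for every variable $x$.
2. **Averaged constraints.** For each $j\in J$, $\;n^{-1/2}-\bar z_j^2\ge0$, where $\bar z_j=\frac1n\sum_a z_{a,j}$.

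Let $\ell$ bound all degrees and arities in $\mathcal C$. A *level-$\ell$ solution* of $\mathcal A(Y)$ is a linear functional $\Lambda$ on polynomials with $\Lambda(1)=1$ and
$$\Lambda(cf^2)\ge-n^{-\ell}\|f\|_1^2$$
for every constraint $c\ge 0$ and every $f$ of degree at most $\ell$. Its *global part* is its restriction to polynomials in $g$ of degree at most $2\ell$.

Equalities are pairs of inequalities. The average of any polynomial can be constrained by naming it with a local variable. For example, in the system of [KSS18, KMV22], $z_a$ contains an inlier indicator $w_a$ and a witness point $x'_a$, with $w_a^2=w_a$ and $w_a(x'_a-y_a)=0$. The global variables are the inlier fraction, the moments of the witness, and its certificate of subgaussianity. When these are bounded, rescaling puts the system in our format, with its averages relaxed by $n^{-1/4}$.

**Definition 1.2.** A distribution $D$ *satisfies* $\mathcal A$ if there are $g^*$ and a joint law of $(y,z)$ with $y\sim D$ such that $\mathbb E z_j=0$ for $j\in J$, and the local constraints hold almost surely at $g^*$ and independent copies of $(y,z)$. It is *$\kappa$-dominated* by $\mu$ if $dD/d\mu\le\kappa$.

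Throughout, $\mu$ is a public distribution that can be sampled efficiently, and the *size* $s$ satisfies
$$\max\{n,p,|\mathcal C|,\kappa\}\le s\le n^\ell,\qquad n\ge(64\ell)^8 .$$

**Theorem 1.3.** For every program $\mathcal A$ and $\varepsilon\in(0,1]$ there is an interactive protocol with $s^{O(\ell^2)}/\varepsilon^2$ users, each sending one bit, that runs in time $s^{O(\ell^3)}/\varepsilon^2$. It outputs either "reject" or a pseudo-expectation $v$ on the global variables.

1. **Privacy:** The protocol is $\varepsilon$-locally differentially private on every input.
2. **Utility:** Suppose the users' data are i.i.d. from a distribution $D$ that is $\kappa$-dominated by $\mu$. The output can be coupled with a sample $Y\sim D^n$ so that, with probability at least $1-2/n$:
   - if $D$ satisfies $\mathcal A$, the protocol does not reject;
   - if it does not reject, $v$ is the global part of a level-$\ell$ solution of $\mathcal A(Y)$.

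An *SoS estimator* is a program together with a rounding map on global parts. It *solves* a task on a class of distributions if every $D$ in the class satisfies the program and, with probability at least $9/10$ over $Y\sim D^n$, every level-$\ell$ solution rounds to an answer acceptable for $D$. On a $\kappa$-dominated class, Theorem 1.3 makes any such estimator locally private with the same acceptable answers. In particular, it applies to the usual proofs of identifiability.

**Corollary 1.4.** Let $D$ be $\kappa$-dominated and satisfy $\mathcal A$, and let $\theta$ be a linear function of $g$. Suppose that with probability at least $9/10$ over $Y\sim D^n$ there is an identity
$$\alpha^2-\|\theta-\theta^*\|_2^2=\sum_t c_tf_t^2+\sum_{j\in J}\bar z_jF_j,$$
where $\theta^*$ is fixed, the $c_t$ are constraints of $\mathcal A(Y)$, the $f_t,F_j$ have degree at most $\ell$, $\sum_t\|f_t\|_1^2\le\alpha^2n^\ell$, and $\sum_j\|F_j\|_1\le\alpha^2n^{1/4}$. Then $\|v(\theta)-\theta^*\|_2\le2\alpha$ with probability at least $9/10-2/n$.

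The coefficients of this identity may depend on $Y$ and $D$ in any way.

**Lower bounds.** Say that a task has *SQ complexity at least $S$* if no algorithm making $S$ queries of tolerance $1/S$ solves it with probability $2/3$.

**Corollary 1.5.** If a task on a $\kappa$-dominated class has SQ complexity at least $S$, every SoS estimator of size $s$ that solves it has level $\Omega\big(\sqrt{\log S/\log s}\big)$.

This covers every choice of variables, constraints and rounding. It requires no null distribution and no particular method of proving the SQ bound.

Conversely, a statistical query $\phi$ is answered by the level-one program with $z_a=(\phi(y_a)-g)/2$ and $J=\{1\}$. So, on dominated classes, adaptive calls to constant-level programs and adaptive statistical queries simulate each other with polynomial overhead.

**Discussion.** If a sample is a pair (features, label) with $\kappa$ possible labels, let $\mu$ have the same features and a uniformly random label. Then domination holds for every concept class and every label-corruption rule. It suffices that the feature distribution be known, or that unlabeled examples be public.

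There are two limitations. First, the *observed* distribution, outliers included, must be dominated. We therefore do not recover the guarantees of [KMV22] for unbounded data and arbitrary contamination. Section 5 shows that polynomial dependence on $\kappa$ is necessary, and that the exponent $O(\ell^2)$ cannot be $o(\ell)$. Second, solutions have inverse-polynomial accuracy, so SoS proofs that need exponentially large coefficients are not covered.

### 1.2 Related Work

The closest simulations are those of Feldman, Perkins and Vempala [FPV15] and Feldman, Guzmán and Vempala [FGV17]. They optimize an average of per-sample convex functions over a fixed convex set using statistical queries. SoS relaxations with local variables are not of that form, because their feasible sets couple different samples.

Hopkins et al. [HKP+17] reduce SoS to spectral algorithms for noise-robust testing problems. Brennan et al. [BBH+21] relate SQ algorithms to low-degree tests. Diakonikolas et al. [DKPP24] prove SoS lower bounds matching SQ bounds for a particular relaxation of non-Gaussian component analysis. Recent lower bounds on semidefinite formulations [KL26, Exp26] analyze positive semidefinite matrix functions after noise is applied. These results are quantitatively sharper in their own settings. To our knowledge, none simulates SoS estimators by statistical queries or local protocols.

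We use three earlier ideas. Minimizing a norm of pseudo-moments comes from [KKK19, RY20, KMV22]. Our outer loop is the boosting argument of [TTV09, Fel12]. The formula defining our solution is a relative of pseudo-calibration [BHK+16]. The main new ingredient is the proof that this formula is approximately positive for every program (Lemma 4.6).

## 2 Technical Overview

### 2.1 Solving the Relaxation on Public Data

Let $L=dD/d\mu$, and draw $N\gg n$ public points $x_1,\dots,x_N$. With weights $L(x_i)$ they would represent $D$. Since $L$ is unknown, we make the weights variables $u_i$ of the relaxation. We also keep an estimate $q$ of $L$, and minimize a potential that includes the squared Frobenius norm of
$$C=\tilde{\mathbb E}\,(u-q)(u-q)^\top .$$
The true weights are feasible. By convexity, if the minimum is large, the quadratic form of $C$ is large at $L-q$.

A single user can test for this. She puts her own point in place of $x_i$, solves the relaxation, and privately reports one entry $C_{ij}$. The answers let us improve $q$.

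### 2.2 Removing the Weights

Once the potential is small, the ratios $t_i=u_i/q(x_i)$ have pseudo-mean close to one and are nearly uncorrelated. Resample $n$ public points using the true weights. This gives, for the analysis only, a sample from $D$.

We would like to condition on all $n$ points having been selected, which means reweighting by the product of their $t_i$. That would need degree of order $n$, and it would change the global moments. Instead, we evaluate each monomial using only the $t_i$ of the points it mentions.

It is not evident that the resulting functional is nonnegative on squares, because a square's coefficients may depend on all $n$ points. We replace such a square by squares that involve only $O(\ell)$ points at a time. For these, the missing factors $t_i$ can be inserted at little cost. The replacement uses high powers of an operator, and the key estimate is that the entries of these powers grow only polynomially.

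## 3 Preliminaries

### 3.1 Pseudo-Distributions

A degree-$d$ pseudo-expectation satisfying constraints $\{c\ge0\}$ is a linear functional with $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}G^2\ge0$ and $\tilde{\mathbb E}[cG^2]\ge0$, whenever the argument has degree at most $d$. All polynomials below have degree $O(\ell)$, and we take $d$ to be a sufficiently large constant multiple of $\ell$.

For a monomial $m=x_1\cdots x_r$, with repetitions allowed,
$$1\pm m=\tfrac12(1\pm m)^2+\sum_{j=1}^r\tfrac{1-x_j^2}{2}(x_1\cdots x_{j-1})^2. \tag{1}$$
If $\tilde{\mathbb E}$ satisfies the box constraints, then (1) and Cauchy–Schwarz give
$$|\tilde{\mathbb E}[mG^2]|\le\tilde{\mathbb E}G^2,\qquad|\tilde{\mathbb E}F|\le\|F\|_1,\qquad|\tilde{\mathbb E}[FG]|\le\|F\|_1(\tilde{\mathbb E}G^2)^{1/2}. \tag{2}$$
Iterating $1-x=\frac12(1-x)^2+\frac12(1-x^2)$ gives, in any associative real algebra with a unit,
$$1-x=\sum_{j=0}^{m-1}2^{-j-1}\big(1-x^{2^j}\big)^2+2^{-m}\big(1-x^{2^m}\big). \tag{3}$$

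### 3.2 Convexity and Numerical Accuracy

If $\psi$ has minimum Euclidean norm in a convex set, first-order optimality gives
$$\|\psi\|^2\le\langle\psi,\psi^*\rangle\quad\text{for every }\psi^*\text{ in the set}. \tag{4}$$

We solve convex programs over bounded pseudo-moments with a fixed deterministic ellipsoid method. In time $N^{O(\ell)}$ it achieves feasibility and optimality errors $2^{-N^{C}}$, for any fixed $C$. Our arguments amplify these errors by at most $2^{\mathrm{poly}(N)}$ and take boundedly many square roots, so we suppress them.

### 3.3 Statistical Queries and Local Privacy

A statistical query of tolerance $\xi$ is a function $\phi$ with values in $[-1,1]$. It is answered by any number within $\xi$ of $\mathbb E_D\phi$. A protocol in which each user speaks once is *$\varepsilon$-locally private* if, given any earlier transcript, changing her point changes the probability of each message by a factor of at most $e^\varepsilon$.

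**Fact 3.1 ([KLN+11]).** For $\varepsilon\le1$, any $T$ adaptive queries of tolerance $\xi$ can be answered, with probability $1-1/n$, by an $\varepsilon$-locally private protocol with $O(T\log(Tn)/(\varepsilon\xi)^2)$ users who send one bit each.

*Proof.* Use fresh users for each query. Each sends a random sign with mean $\tanh(\varepsilon/2)\phi(y)$, which is $\varepsilon$-locally private. Rescale the average and apply Hoeffding's inequality. ∎

Conversely, for $\varepsilon\le1$, a local protocol with $m$ users can be simulated to any constant statistical distance by $\mathrm{poly}(m)$ queries of tolerance $1/\mathrm{poly}(m)$ [KLN+11].

## 4 Locally Private Sum-of-Squares Estimation

Our main technical result is the following.

**Theorem 4.1.** There is an algorithm that makes $s^{O(\ell^2)}$ statistical queries of tolerance $s^{-O(\ell^2)}$, runs in time $s^{O(\ell^3)}$, and has the utility guarantee of Theorem 1.3 with failure probability $1/n$.

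For a sufficiently large constant $C_0$, set
$$\xi=s^{-C_0\ell^2},\qquad N=\lceil1/\xi\rceil,\qquad\delta=\frac1{10n^2},\qquad\rho=\frac\kappa\delta,\qquad B=2p\rho^2 .$$
A quantity is *negligible* if it is at most $s^{O(\ell)}\xi^{\Omega(1)}$, with constants independent of $C_0$. Write $L=dD/d\mu$ and $\langle f,f'\rangle_\mu=\mathbb E_\mu[ff']$.

### 4.1 The Reweighted Relaxation

Let $X=(x_1,\dots,x_N)$ be a list of points and $q$ a function with values in $[0,\kappa]$. Put $q_i=q(x_i)$.

> **Constraint system $\mathcal B(X)$.** The variables are $g$ and, for $i\in[N]$, $z'_i\in\mathbb R^p$ and $b_i\in\mathbb R$.
>
> 1. All variables satisfy the box constraints.
> 2. For every $c\in\mathcal C$ of arity $r$ and all distinct $i_1,\dots,i_r$,
> $$b_{i_1}^2\cdots b_{i_r}^2\;c(g,z'_{i_1},\dots,z'_{i_r};\,x_{i_1},\dots,x_{i_r})\ge0 .$$

Let $u_i=\kappa b_i^2$, and let $h_i$ be the restriction of $z'_i$ to the coordinates in $J$. To *solve* $(X,q)$ is to compute a pseudo-expectation satisfying $\mathcal B(X)$ that minimizes
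$$\mathrm{Pot}=\frac1{N^2}\sum_{i,j}C_{ij}^2+\Big(\tilde{\mathbb E}\Big\|\frac1N\sum_iu_ih_i\Big\|_2^2\Big)^2,\qquad C_{ij}=\tilde{\mathbb E}[(u_i-q_i)(u_j-q_j)] .$$

Call $i$ *heavy* if $q_i\ge\delta$ and *light* otherwise. Put $t_i=u_i/q_i$ for heavy $i$ and $t_i=0$ for light $i$. Each $t_i$ is a square with $\|t_i\|_1\le\rho$. Define
$$K_{ij}(X,q)=C_{ij}+\tilde{\mathbb E}[t_it_j\langle h_i,h_j\rangle].$$
Both summands form positive semidefinite matrices, and $|K_{ij}|\le B$ by (2). If $\mathcal B(X)$ has no pseudo-expectation, set $K=0$ and $\mathrm{Pot}=\infty$.

A random *insertion query* for $q$ is obtained by drawing $X\sim\mu^N$ and a uniform pair $i\ne j$, and setting
$$\phi(y)=K_{ij}(X\text{ with }x_i\text{ replaced by }y,\;q)/B .$$

> **Algorithm 4.2 (SoS estimation from statistical queries).**
>
> **Given:** A program $\mathcal A$, samples from $\mu$, and statistical queries to $D$.
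>
> **Output:** "Reject," or a pseudo-expectation on $g$.
>
> **Operation:**
> 1. **Weight fitting.** Start with $q\equiv0$. Repeat the following, rejecting if more than $\kappa^2/\xi^2$ updates occur.
>    - Form the query $\mathbf 1[q<\delta]$ and $\lceil\xi^{-2}\rceil$ independent insertion queries.
>    - For each such $\phi$, estimate $\langle L-q,\phi\rangle_\mu=\mathbb E_D\phi-\mathbb E_\mu[q\phi]$ to within $\xi$. Use one statistical query of tolerance $\xi/2$, and enough public samples to fail with probability at most $\xi^{10}$.
>    - If all estimates are below $2\xi$ in absolute value, go to Step 2. Otherwise take a $\phi$ whose estimate is not. Replace $q$ by $q\pm\xi\phi$, using the sign of the estimate, and clip its values to $[0,\kappa]$.
> 2. **Potential check.** Draw a fresh $X\sim\mu^N$ and solve $(X,q)$. Reject if $\mathrm{Pot}>\sqrt\xi$.
> 3. **Release.** Output the restriction of $\tilde{\mathbb E}$ to polynomials in $g$ of degree at most $2\ell$.

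### 4.2 Analysis of Weight Fitting

Write $e=L-q$ and $e_i=e(x_i)$.

**Lemma 4.3.** Except with negligible probability, Step 1 ends with a function $q$ such that $D(q<\delta)\le2\delta$, and a random insertion query satisfies $\mathbb E_\phi|\langle e,\phi\rangle_\mu|\le4\xi$.

*Proof.* Assume all estimates are accurate. An update uses a query with $\pm\langle e,\phi\rangle_\mu\ge\xi$, and clipping only moves $q$ toward $L$. So each update decreases $\mathbb E_\mu e^2$ by at least $2\xi^2-\xi^2$. This quantity starts at no more than $\kappa^2$, so the loop ends without rejecting.

Every query in the last round has $|\langle e,\phi\rangle_\mu|\le3\xi$. Hence $D(q<\delta)\le\delta+3\xi\le2\delta$.

Suppose that in some round a random insertion query exceeds $3\xi$ with probability more than $\xi/\kappa$. That round is the last with probability at most $e^{-1/(\kappa\xi)}$. A union bound over rounds excludes this case. Since always $|\langle e,\phi\rangle_\mu|\le\kappa$, the expectation is at most $4\xi$. ∎

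Fix such a $q$ from now on.

**Lemma 4.4.** Except with negligible probability over the list $X$ of Step 2,
$$\Gamma:=\frac1{N^2}\sum_{i,j}e_ie_jK_{ij}\le\frac{\sqrt\xi}2,$$
and, if $D$ satisfies $\mathcal A$, also $\mathrm{Pot}\le\sqrt\xi$.

*Proof.* The diagonal terms contribute at most $\kappa^2B/N$. For $i\ne j$, averaging $e_ie_jK_{ij}$ over $x_i$ gives $Be_j\langle e,\phi\rangle_\mu$, where $\phi$ is the corresponding insertion query. So
$$\mathbb E\Gamma\le\kappa^2B/N+4\kappa B\xi .$$
As $\Gamma\ge0$, Markov's inequality gives the first claim.

Now suppose $D$ satisfies $\mathcal A$. Set $g=g^*$ and $b_i=\sqrt{L(x_i)/\kappa}$. Draw $z'_i$ from the law of $z$ given $y=x_i$, taking $z'_i=0$ if $L(x_i)=0$. This assignment satisfies $\mathcal B(X)$ almost surely.

The potential is the squared norm of a linear function of $\tilde{\mathbb E}$. Apply (4) with $\psi^*$ coming from this assignment, whose values of $h_i$ we denote by $h_i^*$:
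$$\mathrm{Pot}\le\frac1{N^2}\sum_{i,j}e_ie_jC_{ij}+p\kappa^2\Big\|\frac1N\sum_iL(x_i)h_i^*\Big\|_2^2 .$$
The first term is at most $\Gamma$. The vectors $L(x_i)h_i^*$ are independent with mean zero, so the second term has expectation at most $p^2\kappa^4/N$. Apply Markov's inequality again. ∎

### 4.3 Removing the Weights

Let $\pi$ be a distribution on $[N]$. Say that $\tilde{\mathbb E}$ is *$\sigma$-spread* if
$$\mathbb E_{i,j\sim\pi}\big(\tilde{\mathbb E}[(t_i-1)(t_j-1)]\big)^2\le\sigma^4 .$$
In this subsection we assume this, and let $k=O(\ell)$. For a tuple $\mathbf i$ of indices, write $t(\mathbf i)=\prod_at_{i_a}$.

**Lemma 4.5 (Inserting weights).** For every polynomial $F$ and every $r\le k$,
$$\mathbb E_{\mathbf j\sim\pi^r}\big|\tilde{\mathbb E}[(t(\mathbf j)-1)F]\big|\le k\rho^k\sigma\|F\|_1 .$$

*Proof.* Let $c_j=\tilde{\mathbb E}[(t_j-1)F]$. By (2) and Cauchy–Schwarz,
$$\mathbb E_jc_j^2=\tilde{\mathbb E}\big[F\cdot\mathbb E_jc_j(t_j-1)\big]\le\|F\|_1\Big(\mathbb E_{i,j}c_ic_j\tilde{\mathbb E}[(t_i-1)(t_j-1)]\Big)^{1/2}\le\sigma\|F\|_1(\mathbb E_jc_j^2)^{1/2}.$$
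Hence $\mathbb E_j|c_j|\le\sigma\|F\|_1$. Apply this to each term of
$$t(\mathbf j)-1=\sum_a(t_{j_a}-1)\,t_{j_1}\cdots t_{j_{a-1}},$$
conditioning on the earlier indices. ∎

**Lemma 4.6 (Unweighting).** Let $W$ be a polynomial with $\tilde{\mathbb E}[WG^2]\ge0$ for all $G$. Let $S_1,\dots,S_R\subseteq[n]$ have size at most $k$. For each $\alpha\in[R]$ and $\mathbf i\in[N]^{S_\alpha}$, let $f_\alpha(\mathbf i)$ be a monomial. For $\mathbf i\in[N]^n$ define
$$M(\mathbf i)_{\alpha\beta}=\tilde{\mathbb E}\big[W\,t(\mathbf i_{S_\alpha\cup S_\beta})\,f_\alpha(\mathbf i_{S_\alpha})f_\beta(\mathbf i_{S_\beta})\big].$$
Then for every integer $m\ge1$,
$$\mathbb E_{\mathbf i\sim\pi^n}\max\{0,-\lambda_{\min}M(\mathbf i)\}\le R^3(4\rho^3)^k\|W\|_1\big(2^{-m}+4k\,2^{4km}\sigma\big).$$

*Proof.* Let $P(\mathbf i)$ be the projection onto a bottom eigenvector of $M(\mathbf i)$ if $\lambda_{\min}<0$, and zero otherwise. We must bound $\mathbb E\langle P,M\rangle$ from below.

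**Step 1: An algebra of kernels.** A *kernel* $U$ is a family of real functions $U_{\alpha\beta T}(\mathbf i,\mathbf j)$, indexed by $\alpha,\beta\in[R]$ and $T\subseteq S_\alpha\cap S_\beta$. The arguments are tuples $\mathbf i\in[N]^{S_\alpha}$ and $\mathbf j\in[N]^{S_\beta}$ that agree on $T$. Let $|U|$ be the largest absolute value of an entry. Call an index *fresh* if it is drawn independently from $\pi$. Define
$$(UV)_{\alpha\gamma T}(\mathbf i,\mathbf i')=\sum_\beta\ \sum_{T_1\cap T_2=T}\mathbb E_{\mathbf j}\big[U_{\alpha\beta T_1}(\mathbf i,\mathbf j)V_{\beta\gamma T_2}(\mathbf j,\mathbf i')\big],$$
where $\mathbf j$ copies $\mathbf i$ on $T_1$, copies $\mathbf i'$ on $T_2$, and is fresh elsewhere.

This product is associative. Under any bracketing of a longer product, the sets $T_1,T_2,\dots$ tie entries of consecutive tuples into chains. A chain that reaches an end takes its value from that end, and every other chain receives one fresh index. The unit $I$ has $I_{\alpha\alpha S_\alpha}=1$ and all other components zero.

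For $F\subseteq[n]$ and $\omega\in[N]^F$, a kernel defines an operator $U^\omega$ on $\bigoplus_{\alpha:S_\alpha\supseteq F}L^2(\pi^{S_\alpha\setminus F})$:
$$(U^\omega\psi)_\alpha(\mathbf i)=\sum_\beta\sum_{T\supseteq F}\mathbb E_{\mathbf j}\big[U_{\alpha\beta T}(\mathbf i,\mathbf j)\psi_\beta(\mathbf j)\big].$$
Here $\mathbf i_F=\omega$, and $\mathbf j$ copies $\mathbf i$ on $T$ and is fresh elsewhere. Since $T_1\cap T_2\supseteq F$ exactly when both sets contain $F$, we have $(UV)^\omega=U^\omega V^\omega$.

Let $A$ be the kernel with
$$A_{\alpha\beta T}=\mathbb E\big[(\mathrm{Id}-P)_{\alpha\beta}\mid\mathbf i_{S_\alpha\cup S_\beta}\big]\quad\text{for }T=S_\alpha\cap S_\beta,$$
and all other components zero. It is symmetric, meaning $A_{\alpha\beta T}(\mathbf i,\mathbf j)=A_{\beta\alpha T}(\mathbf j,\mathbf i)$, and so are its powers. Viewing $\psi$ as a random vector in $\mathbb R^R$, padded with zeros,
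$$\langle\psi,A^\omega\psi\rangle=\mathbb E\big[\psi^\top(\mathrm{Id}-P)\psi\mid\mathbf i_F=\omega\big].$$
Therefore $0\preceq A^\omega\preceq\mathrm{Id}$ for every $F$ and $\omega$.

**Step 2: Powers grow polynomially.** We claim that
$$|A^\nu|\le(\nu+1)^{2k}\qquad(\nu\ge1). \tag{5}$$
An entry $(A^\nu)_{\alpha_0\alpha_\nu T}(\mathbf i,\mathbf i')$ is a sum over paths $\alpha_0,\dots,\alpha_\nu$ with $\bigcap_rS_{\alpha_r}=T$. The *pattern* of a path is the sequence of sets
$$F_r=S_{\alpha_0}\cap\dots\cap S_{\alpha_r},\qquad G_r=S_{\alpha_r}\cap\dots\cap S_{\alpha_\nu}.$$
At time $r$, positions in $F_r$ take their values from $\mathbf i$, and positions in $G_r$ take theirs from $\mathbf i'$. A pattern is determined by when each element of $S_{\alpha_0}$ leaves $F_r$ and when each element of $S_{\alpha_\nu}$ enters $G_r$. So there are at most $(\nu+1)^{2k}$ patterns.

Fix one. For $0<r<\nu$, call $\alpha$ *admissible at time $r$* if $S_\alpha\cap F_{r-1}=F_r$ and $S_\alpha\cap G_{r+1}=G_r$. At times $0$ and $\nu$, only $\alpha_0$ and $\alpha_\nu$, respectively, are admissible. A path has this pattern exactly when all its terms are admissible. Let
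$$\mathcal H_r=\bigoplus_{\alpha\text{ admissible at time }r}L^2\big(\pi^{S_\alpha\setminus(F_r\cup G_r)}\big).$$
Then $\mathcal H_0=\mathcal H_\nu=\mathbb R$. The sum over paths with this pattern is a composition $A_0\cdots A_{\nu-1}$ of maps $A_r:\mathcal H_{r+1}\to\mathcal H_r$, given by
$$\langle\psi,A_r\psi'\rangle=\mathbb E\big[\psi^\top(\mathrm{Id}-P)\psi'\ \big|\ \text{the tuple equals }\mathbf i\text{ on }F_r\text{ and }\mathbf i'\text{ on }G_{r+1}\big].$$

To check this, let $\alpha$ and $\beta$ be admissible at times $r$ and $r+1$. The set $F_r\cup G_{r+1}$ lies in $S_\alpha\cup S_\beta$. It meets $S_\alpha$ in $F_r\cup G_r$ and meets $S_\beta$ in $F_{r+1}\cup G_{r+1}$. So the conditioning fixes exactly the positions whose values are prescribed. It is consistent because $F_r\cap G_{r+1}=T$.

Each $A_r$ is a contraction, since $\|\mathrm{Id}-P\|\le1$. Each pattern thus contributes at most one in absolute value, which proves (5).

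**Step 3: Evaluating squares.** Define the linear functional
$$\mathrm{ev}(U)=\sum_{\alpha,\beta,T}\mathbb E_{\mathbf i,\mathbf j}\Big[U_{\alpha\beta T}(\mathbf i,\mathbf j)\,\tilde{\mathbb E}\big[W\,t(\mathbf i)\,t(\mathbf j_{S_\beta\setminus T})\,f_\alpha(\mathbf i)f_\beta(\mathbf j)\big]\Big],$$
where $\mathbf i$ is fresh, and $\mathbf j$ copies it on $T$ and is fresh elsewhere. Then $\mathrm{ev}(I-A)=\mathbb E\langle P,M\rangle$.

For a symmetric kernel $U$, consider the polynomials
$$Q_\beta(\mathbf j)=\sum_{\alpha,T}\mathbb E_{\mathbf i}\big[U_{\beta\alpha T}(\mathbf j,\mathbf i)\,t(\mathbf i_{S_\alpha\setminus T})f_\alpha(\mathbf i)\big],$$
where $\mathbf i$ copies $\mathbf j$ on $T$ and is fresh elsewhere. Since $t(\mathbf j)$ is a square,
$$\sum_\beta\mathbb E_{\mathbf j}\,\tilde{\mathbb E}\big[W\,t(\mathbf j)\,Q_\beta(\mathbf j)^2\big]\ge0 .$$
Expanding gives at most $R^34^k$ terms, indexed by $(\alpha,\beta,\gamma,T_1,T_2)$. Each is the corresponding term of $\mathrm{ev}(U^2)$ with an extra factor $t(\mathbf j_{S_\beta\setminus(T_1\cup T_2)})$ inside $\tilde{\mathbb E}$. The rest of the polynomial inside $\tilde{\mathbb E}$ does not depend on those indices, and its norm is at most $\rho^{2k}\|W\|_1$. Lemma 4.5 therefore gives
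$$\mathrm{ev}(U^2)\ge-R^3(4\rho^3)^k\|W\|_1\cdot k\sigma|U|^2 . \tag{6}$$

**Step 4: Evaluating contractions.** Suppose $\|U^\omega\|\le1$ for all $F$ and $\omega$. We claim that
$$|\mathrm{ev}(U)|\le R^2(4\rho^2)^k\|W\|_1 . \tag{7}$$
Fix $\alpha,\beta,T$ and the values $\mathbf i_T$. Each component $U_{\alpha\beta T'}$ with $T'\supseteq T$ acts, as in Step 1, from $L^2(\pi^{S_\beta\setminus T})$ to $L^2(\pi^{S_\alpha\setminus T})$.

For $T\subseteq F\subseteq S_\alpha\cap S_\beta$, put $O_F=\sum_{T'\supseteq F}U_{\alpha\beta T'}$. This operator is block diagonal in the values on $F\setminus T$, and each block is a block of some $U^\omega$. So $\|O_F\|\le1$. By Möbius inversion, $U_{\alpha\beta T}=\sum_F(-1)^{|F\setminus T|}O_F$ has operator norm at most $2^k$.

The same bound holds for functions with values in a space with a positive semidefinite inner product. Use the inner product $(G,G')\mapsto\tilde{\mathbb E}[Wt(\mathbf i_T)GG']$. In it, $t(\mathbf i_{S_\alpha\setminus T})f_\alpha(\mathbf i)$ has squared norm at most $\rho^{2k}\|W\|_1$, and likewise for $\beta$. Each of the at most $R^22^k$ terms of $\mathrm{ev}(U)$ is thus bounded by $2^k\rho^{2k}\|W\|_1$. This proves (7).

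**Step 5: Conclusion.** Let $H_j=I-A^{2^j}$. By (3),
$$\mathbb E\langle P,M\rangle=\mathrm{ev}(I-A)=\sum_{j<m}2^{-j-1}\mathrm{ev}(H_j^2)+2^{-m}\mathrm{ev}(H_m).$$
For $j<m$, (5) gives $|H_j|\le2\cdot2^{2km}$, and we apply (6). By Step 1, $\|H_m^\omega\|\le1$ for all $\omega$, and we apply (7). Adding the bounds proves the lemma. ∎

### 4.4 A Solution on a Hidden Sample

Put $Z=\frac1N\sum_{i\text{ heavy}}L(x_i)$. Let $\pi_i=L(x_i)/(NZ)$ for heavy $i$ and $\pi_i=0$ otherwise, choosing $\pi$ arbitrarily if $Z=0$. Draw $\mathbf i\sim\pi^n$ and set $Y'=(x_{i_1},\dots,x_{i_n})$.

**Lemma 4.7.** The law of $Y'$ is within total variation distance $1/(4n)$ of $D^n$. Except with negligible probability, $Z\ge1/2$ and the entries of $\mathbf i$ are distinct.

*Proof.* We have $\mathbb EZ\ge1-2\delta$ and $\mathrm{Var}\,Z\le\kappa^2/N$, so Chebyshev's inequality gives the claim about $Z$. When $Z\ge1/2$ we have $\pi_i\le2\kappa/N$, so a repeated index has probability at most $n^2\kappa/N$.

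For any event $E$, keeping only tuples of distinct indices gives
$$\Pr[Y'\in E]\ge\Big(1-\frac{n^2}N\Big)\,\mathbb E\Big[\mathbf 1_E(x_1,\dots,x_n)\,Z^{-n}\prod_{a\le n}L(x_a)\mathbf 1[q_a\ge\delta]\Big],$$
where the integrand is zero if the product vanishes. Given $x_1,\dots,x_n$, the mean of $Z$ is at most $1+n\kappa/N$. By Jensen's inequality, the right side is at least
$$(1-n^2/N)\,(1+n\kappa/N)^{-n}\,\big(D^n(E)-2n\delta\big).$$
Since $2n\delta=1/(5n)$, the distance bound follows. ∎

Call $X$ *good* if $Z\ge1/2$, $\Gamma\le\sqrt\xi/2$ and $\mathrm{Pot}\le\sqrt\xi$. Fix a good $X$. Then $\tilde{\mathbb E}$ is $\sigma$-spread with $\sigma^4=4\kappa^2\delta^{-4}\sqrt\xi$.

For a monomial $m$ in $g,z_1,\dots,z_n$, let $\mathrm{supp}(m)\subseteq[n]$ be the set of positions whose local variables occur in it. Define
$$\Lambda_{\mathbf i}(m)=\tilde{\mathbb E}\big[t(\mathbf i_{\mathrm{supp}(m)})\;m(g,z'_{i_1},\dots,z'_{i_n})\big],$$
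and extend linearly. Then $\Lambda_{\mathbf i}(1)=1$, and the global part of $\Lambda_{\mathbf i}$ is exactly the algorithm's output.

From now on let $r$ be the power of two in $[16\ell,32\ell)$, and let $k=r+2\ell$.

**Lemma 4.8 (Local constraints).** Let $\Delta(\mathbf i)$ be the least $\Delta\ge0$ such that
$$\Lambda_{\mathbf i}(cf^2)\ge-\Delta\|f\|_1^2$$
for all $f$ of degree at most $k$ and all local constraints $c$ of $\mathcal A(Y')$ whose positions carry distinct indices. Then $\mathbb E\Delta(\mathbf i)\le n^{-2r}$.

*Proof.* Fix a member of $\mathcal C$ and a tuple $V$ of positions for it. Condition on distinct values $\mathbf i_V$, and let $W=t(\mathbf i_V)\,c(g,z'_{\mathbf i_V};x_{\mathbf i_V})$. This is a nonnegative multiple of a constraint of $\mathcal B(X)$, and $\|W\|_1\le\rho^\ell$.

Let $m_\alpha$ range over the $R=s^{O(\ell)}$ monomials of degree at most $k$. Apply Lemma 4.6 with $S_\alpha=\mathrm{supp}(m_\alpha)\setminus V$ and $f_\alpha=m_\alpha(g,z'_{i_1},\dots,z'_{i_n})$. Given any constant $C_1$, first choose $2^m=s^{O(\ell)}$ large enough and then $C_0$ large enough. The bound of that lemma becomes $s^{-C_1\ell}$. This is possible because $2^{4km}=s^{O(\ell^2)}$, while $\sigma=s^{O(1)}\xi^{1/8}$.

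It remains to compare $M(\mathbf i)_{\alpha\beta}$ with $\Lambda_{\mathbf i}(cm_\alpha m_\beta)$. On each monomial $m'$ of $cm_\alpha m_\beta$, they differ only by the factor $t(\mathbf i_{V\setminus\mathrm{supp}(m')})$ inside $\tilde{\mathbb E}$. Sum the absolute values of these differences over all $s^{O(\ell)}$ monomials $m'$ of degree at most $2k+\ell$. Since $\|c\|_1\le1$, this sum bounds every entrywise difference. Its expectation over all of $\mathbf i$ is negligible by Lemma 4.5.

Finally, sum over the $s^{O(\ell)}$ choices of constraint and positions, and take $C_1$ large. ∎

**Lemma 4.9 (Averages).** For $j\in J$, $\;\mathbb E_{\mathbf i}\Lambda_{\mathbf i}(\bar z_j^{2r})\le2(2r)^{2r}n^{-r}$.

*Proof.* For $d\ge0$ define the polynomials
$$a_d=\sum_i\pi_it_i\,(z'_{i,j})^d,\qquad a'_d=\frac1{NZ}\sum_{i\text{ light}}u_i\,(z'_{i,j})^d .$$
Write $F\approx F'$ if $\tilde{\mathbb E}(F-F')^2$ is negligible. We have three relations.

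- $a_0\approx1$, because $\tilde{\mathbb E}$ is $\sigma$-spread.
- $a'_0\approx\frac1{NZ}\sum_{i\text{ light}}q_i$, a number in $[0,2\delta]$, by the first term of $\mathrm{Pot}$.
- $a_1\approx-a'_1$. Indeed, $Z(a_1+a'_1)=\frac1N\sum_ie_it_iz'_{i,j}+\frac1N\sum_iu_iz'_{i,j}$. The two sums are controlled by $\Gamma$ and by the second term of $\mathrm{Pot}$.

All these polynomials have norm $s^{O(1)}$. By (2), applying the relations within a product of at most $2r$ of them changes its pseudo-expectation negligibly.

Expand $\bar z_j^{2r}$ over tuples in $[n]^{2r}$, and group the tuples by the partition of $[2r]$ according to equal positions. Suppose the blocks have sizes $d_1,\dots,d_b$, and $o$ of them are singletons. By independence of the indices, the expected value of $\Lambda_{\mathbf i}$ on the corresponding monomial is $\tilde{\mathbb E}[a_{d_1}\cdots a_{d_b}]$.

Replace each $a_1$ by $-a'_1$, and then drop the $z'$ factors using the first inequality of (2). Up to negligible errors, the absolute value is at most $\tilde{\mathbb E}[(a'_0)^oa_0^{b-o}]$, and hence at most $(2\delta)^o$. Including the errors, it is at most $2n^{-o/2}$.

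There are at most $n^b\le n^{r+o/2}$ tuples with this partition, and at most $(2r)^{2r}$ partitions. Multiplying by $n^{-2r}$ gives the claim. ∎

### 4.5 Proof of Theorem 4.1

**Resources.** The number of queries and their inverse tolerance are $\mathrm{poly}(\kappa/\xi)=s^{O(\ell^2)}$. With each query we store its public list and the values of the then-current $q$ on that list. To evaluate $q$ at a new point, replay the updates in order. Each needs at most one solve, of cost $N^{O(\ell)}$. The total time is $s^{O(\ell^3)}$.

**Utility.** Lemmas 4.3 and 4.4 show that the algorithm rejects with negligible probability when $D$ satisfies $\mathcal A$. Together with Lemma 4.7, they show that for any dominated $D$, except with negligible probability, either the algorithm rejects or $X$ is good.

Fix a good $X$. By Lemma 4.8, $\Delta(\mathbf i)\le n^{-r}$ except with probability $n^{-r}$. If the indices are also distinct, $\Lambda_{\mathbf i}$ meets the requirement for every local constraint.

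For the averaged constraints, fix $j\in J$ and put $x=n^{1/4}\bar z_j$, so that $\|x^r\|_1^2=n^{r/2}$. Since $(2r)^8\le n$, Lemma 4.9 gives
$$\mathbb E\Lambda_{\mathbf i}(x^{2r})\le2n^{-r/4}\le2n^{-4\ell}.$$
By Lemma 4.8 with $c=1$, the negative part of $\Lambda_{\mathbf i}(x^{2r})$ has mean at most $n^{-3r/2}$. So the positive part has mean at most $3n^{-4\ell}$. As $|J|\le n^\ell$, we get $\Lambda_{\mathbf i}(x^{2r})\le n^{-\ell}/2$ for all $j\in J$, except with probability $6n^{-2\ell}$.

Assume these events, and let $f$ have degree at most $\ell$. Multiply (1) by $x^{2r}$ and apply it to each monomial of $f^2$. This gives
$$\Lambda_{\mathbf i}(x^{2r}f^2)\le\big(n^{-\ell}/2+(2\ell+2)n^{-r/2}\big)\|f\|_1^2 .$$
Now apply (3) to $x^2$ with $2^m=r$, and multiply by $f^2$. This writes $(1-x^2)f^2+x^{2r}f^2/r$ as a convex combination of squares $G^2$ with $\deg G\le k$ and $\|G\|_1^2\le4n^{r/2}\|f\|_1^2$. Therefore
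$$\Lambda_{\mathbf i}\big((1-x^2)f^2\big)\ge-\big(n^{-\ell}/2+(2\ell+6)n^{-r/2}\big)\|f\|_1^2\ge-n^{-\ell}\|f\|_1^2 .$$
The averaged constraint is $n^{-1/2}(1-x^2)\ge0$. Thus $\Lambda_{\mathbf i}$ is a level-$\ell$ solution of $\mathcal A(Y')$.

By Lemma 4.7, we can couple $Y'$ with $Y\sim D^n$ so that they differ with probability at most $1/(4n)$. All failure probabilities sum to less than $1/n$. ∎

**Putting things together.** Theorem 1.3 follows from Theorem 4.1 and Fact 3.1. Applying an estimator's rounding map to the output of Theorem 4.1 gives $S\le s^{O(\ell^2)}$, which is Corollary 1.5.

*Proof of Corollary 1.4.* Let $\Lambda$ be a level-$\ell$ solution, and put $\gamma=n^{-1/4}$ and $\tau=n^{-\ell}$. For a monomial $m$ of degree at most $\ell$, telescoping the box constraints gives $\Lambda(m^2)\le1+2\ell\tau\le2$. Also $\Lambda(\bar z_j^2)\le\gamma^2+\tau$ and $\Lambda((\gamma m\pm\bar z_j)^2)\ge-4\tau$. Hence
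$$2\gamma\,|\Lambda(m\bar z_j)|\le3\gamma^2+5\tau\le4\gamma^2 .$$
Applying $\Lambda$ to the assumed identity yields $v(\|\theta-\theta^*\|_2^2)\le4\alpha^2$. Since $v$ is a pseudo-expectation, Cauchy–Schwarz gives $\|v(\theta)-\theta^*\|_2\le2\alpha$. ∎

## 5 Limits of Locally Private Robust Estimation

We show that the hypotheses are needed using linear equations over a finite field, as in the separations of [BKW03, FG17].

Let $\mathbb F$ be a finite field of characteristic two. For $\theta\in\mathbb F^k$, let $D_\theta$ be the law of $(x,\langle\theta,x\rangle)$ with $x$ uniform in $\mathbb F^k$. It is $|\mathbb F|$-dominated by the uniform distribution $\mu$. The task is to recover $\theta$.

**Lemma 5.1.** An algorithm making $T$ queries of tolerance $\xi$ recovers a uniformly random $\theta$ with probability at most $T\xi^{-2}|\mathbb F|^{1-k}+|\mathbb F|^{-k}$.

*Proof.* The functions $dD_\theta/d\mu-1$ are orthogonal in $L^2(\mu)$, with squared norm $|\mathbb F|-1$. By Bessel's inequality, a query $\phi$ has $|\mathbb E_{D_\theta}\phi-\mathbb E_\mu\phi|>\xi$ for at most $|\mathbb F|/\xi^2$ values of $\theta$. Answer each query by $\mathbb E_\mu\phi$ whenever this is valid. For fixed coins, the output is then the same for all but $T|\mathbb F|/\xi^2$ values of $\theta$. ∎

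**Theorem 5.2.**

1. In Theorem 1.3, $\kappa^{\Omega(1)}$ users can be necessary, even when $\ell=2$ and $n,p,|\mathcal C|$ are polylogarithmic in $\kappa$.
2. The exponent $O(\ell^2)$ cannot be replaced by $o(\ell)$.
3. There is a task on a $d$-dominated class that can be solved in time $\mathrm{poly}(d)$ with a tenth of the samples replaced adversarially, but that needs $d^{\Omega(\log d)}$ users in the local model even without corruption. SoS estimators of size $\mathrm{poly}(d)$ for it have level $\Omega(\sqrt{\log d})$.

*Proof.* Let $g$ encode $\theta$ by signs. For every $k$ samples with linearly independent feature vectors, constrain $g$ to equal the encoding of the unique solution of their equations. Each $D_\theta$ satisfies this level-$k$ program. With probability at least $1-|\mathbb F|^{k-n}$ the features span $\mathbb F^k$, and then the signs of $\Lambda(g)$ recover $\theta$ from any solution $\Lambda$.

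By Lemma 5.1 and Section 3.3, local protocols need $|\mathbb F|^{\Omega(k-1)}$ users. Taking $k=2$ and $|\mathbb F|=\kappa$ proves part 1. Taking $k=\ell$ and $|\mathbb F|=n=s$ proves part 2.

For part 3, take $|\mathbb F|=d$, $k=\log_2d$, and $d^2$ samples. By Hoeffding's inequality and a union bound over hyperplanes, with high probability no proper subspace contains more than a tenth of the clean feature vectors. Then $\theta$ fits at least nine tenths of the corrupted sample, and any other vector fits at most two tenths.

Pick $k$ samples at random, one at a time. Each is uncorrupted and outside the span of the earlier ones with probability at least $0.8$. So they determine $\theta$ with probability at least $0.8^k\ge1/d$, and $O(d)$ trials find it. The lower bounds follow from Lemma 5.1 and Corollary 1.5. ∎

We leave open whether Theorem 1.3 extends to dominated inliers with arbitrary outliers, and whether domination is needed for programs of arity one.
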